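\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Tr}{\mathop{\rm Tr}}
\newcommand{\diag}{\mathop{\rm diag}}
\newcommand{\Res}{\mathop{\rm Res}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\K}{\mathbf{K}}
\newcommand{\U}{{\cal U}}
\newcommand{\F}{{\cal F}}
\newcommand{\W}{{\cal W}}

\begin{document}

\title{On the Wigner reaction matrix and the resonances of a semi-infinite Gaussian block band matrix at the localization scale}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We attach $M$ channels to the end of a semi-infinite block tridiagonal Gaussian matrix, with $N\times N$ blocks of equal variance, in any of the three Dyson classes. We find the law of the Wigner reaction matrix exactly, for every $N$ and every positive absorption. We then let $N\to\infty$ at fixed $M$, at a bulk energy and with absorption of order $N^{-2}$, the scale of Anderson localization. The whole matrix converges in law to that of a chaotic cavity with infinitely many loss channels, whose transparencies are given by the hard-edge point process. The mean density of resonances converges on the same scale. For broken time-reversal invariance we obtain the limiting matrix law in closed form, and prove for this Hamiltonian the $\sigma$-model formulas of Fyodorov for the complex eigenvalues and of Fyodorov, Skvortsov and Tikhonov for the resonances. Neither supersymmetry nor a weak-disorder limit is used.
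\end{abstract}

\section{Introduction}

Consider a semi-infinite disordered wire described by the tight-binding Hamiltonian
\begin{equation}\label{H}
(H\psi)_n=B_{n-1}^\dagger\psi_{n-1}+A_n\psi_n+B_n\psi_{n+1},\qquad n\ge1,\quad \psi_0=0 .
\end{equation}
The $N\times N$ blocks $A_n=A_n^\dagger$ and $B_n$ have real, complex or quaternion entries ($\beta=1,2,4$). They are independent, with densities proportional to
\begin{equation}\label{AB}
e^{-\frac c2\Tr A^2}\quad\mbox{and}\quad e^{-c\Tr BB^\dagger},\qquad c=\beta N/2 .
\end{equation}
Thus every off-diagonal entry inside the band has variance $1/N$, and the bulk of the spectrum is $E^2<12$. Up to scaling, this is the half-line version of the block band matrix of \cite{YY}. Since $\sum\|B_n\|^{-1}=\infty$ almost surely, $H$ is essentially self-adjoint on finitely supported vectors by Carleman's criterion.

Waves enter through $M\le N$ channels attached to the first block. The coupling matrix $W$ consists of the first $M$ columns of $B_0^\dagger$, where $B_0$ is one more independent hopping block. The Wigner reaction matrix at energy $E$ and absorption $\alpha>0$ is
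\begin{equation}\label{K}
\K(z)=W^\dagger(z-H)^{-1}W,\qquad z=E+i\alpha .
\end{equation}
It is essentially the impedance matrix of the contact, and it determines the scattering matrix and its poles, the resonances; see \cite{FS} for a review.

Fyodorov \cite{F} computed the mean density of the complex eigenvalues of $\K$ for $\beta=2$ within the supersymmetric nonlinear $\sigma$-model. His motivation was the density of resonances, which was deduced from it in \cite{FST}. Both answers are expressed through an order parameter function. For a semi-infinite wire this is the zero mode of Skvortsov and Ostrovsky \cite{SO},
\begin{equation}\label{OPF}
\F(\lambda,x)=K_0(a)\,bI_1(b)+aK_1(a)\,I_0(b),\qquad a=\kappa\sqrt{\tfrac{x+1}2},\quad b=\kappa\sqrt{\tfrac{\lambda+1}2}.
\end{equation}
Here $\kappa^2=8\alpha/\Delta_\xi$, and $\Delta_\xi$ is the level spacing in one localization length. These works leave three questions. Are the formulas true for an actual Hamiltonian? What is the law of the matrix $\K$ itself? What happens when time-reversal invariance is preserved?

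The reduction of band matrices to the $\sigma$-model \cite{FM} is heuristic, and the rigorous version in \cite{SS} takes the block size to infinity at a fixed number of weakly coupled blocks. Other methods have established delocalization \cite{YY,ER}, localization \cite{Dr} and Poisson statistics \cite{FZ}. Ghosal and Remy \cite{GR} have constructed the critical eigenvalue process of a ring of complex blocks in terms of the DMPK diffusion. For the continuum $N$-channel operator with white-noise potential, the stationary admittance law, the density of states and the Lyapunov exponents were recently found explicitly \cite{FLD,F26,Gr26}, and resonances of a single-channel wire are studied in \cite{F1d}. As far as we know, the formulas of \cite{F,FST} for a thick wire have not been derived from any Hamiltonian.

In this paper we answer the three questions for the model (\ref{H}), (\ref{AB}), with $M$ fixed and $E$ in the bulk. The limiting law is described in all three classes, and is reduced to Bessel functions for $\beta=2$.

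\section{Derivation of the main results}

\subsection{Statements and outline of the method}

Angular brackets denote expectation, $\Delta(\cdot)$ is the Vandermonde product, and $C$ denotes constants independent of $N$. For $\beta=4$ we write quaternions as $2\times2$ complex matrices. Each Kramers pair is then counted once in spectra, traces, determinants and matrix sizes.

The matrix $\K$ is the top left $M\times M$ corner of $\Sigma=B_0GB_0^\dagger$, where $G$ is the first diagonal block of $(z-H)^{-1}$.

\begin{theorem}\label{T1}
Let $N\ge1$, $E\in\mathbb R$ and $\alpha>0$. Let $0<t_1<\dots<t_N<1$ have density proportional to
\begin{equation}\label{gas}
\prod_{j<k}\frac{|t_j-t_k|^\beta}{(t_j+t_k)^{\beta/2}}\ \prod_j\frac{(1-t_j)^{\beta/2-1}}{t_j^{1/2}(1+t_j)^{c}}\,
\exp\Big\{\frac c2\Big(E^2t_j-\frac{\alpha^2}{t_j}\Big)\Big\}.
\end{equation}
Let $A$ be distributed as in (\ref{AB}), let $U$ be Haar orthogonal, unitary or symplectic, and let $t,A,U$ be independent. Then $\Sigma$ has the law of $U(X-i\alpha\diag(s_j))U^\dagger$, where
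\begin{equation}\label{rep}
s_j=\frac{1-t_j}{2t_j},\qquad X_{jk}=\frac{E(1-t_j)}2\,\delta_{jk}+\sigma_{jk}A_{jk},\qquad
\sigma_{jk}^2=\frac{(1-t_j)(1-t_k)}{2(t_j+t_k)} .
\end{equation}
\end{theorem}

The limit $N\to\infty$ is built from two standard objects. The first is a chaotic cavity with $M$ open channels and $k$ loss channels of transparencies $T_j\in[0,1]$, as in \cite{BB}. Take $\U$ from the circular ensemble of index $\beta$ and size $M+k$, and put
\begin{equation}\label{cav}
S(T)=\U_{11}+\U_{12}\,\varrho\,(1-\U_{22}\varrho)^{-1}\U_{21},\qquad \varrho=\diag\big(\sqrt{1-T_j}\big).
\end{equation}
By Lemma~\ref{Lcav} below, the law of $S(T)$ extends by continuity to summable infinite sequences $T$.

The second is the hard edge of the Laguerre ensemble. Let $0<\ell_1<\dots<\ell_N$ have density proportional to
\begin{equation}\label{Lag}
|\Delta(\ell)|^\beta e^{-\frac\beta2\sum\ell_j}.
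\end{equation}
By \cite{RR}, the finite-dimensional laws of $(4N\ell_j)_j$ converge to those of a sequence $0<\chi_1<\chi_2<\dots$. We check below that $\sum\chi_j^{-1}<\infty$. With $\chi$ independent of the cavity, define
\begin{equation}\label{Skappa}
S_\kappa=S(T),\quad T_j=\frac{\kappa^2}{\kappa^2+\chi_j},\qquad\qquad
\Psi(x,\kappa)=\av{\log|\det(w-S_\kappa)|^2},\quad |w|^2=\frac{x-1}{x+1}.
\end{equation}
The phase of $w$ is irrelevant, because $e^{i\phi}S_\kappa$ has the same law as $S_\kappa$. Finally, for $E^2<12$ set
\begin{equation}\label{const}
u_0=\frac{18E-E^3}{54},\qquad v_0=\frac{(12-E^2)^{3/2}}{54},\qquad \Delta_\xi=\frac1{2v_0N^2}.
\end{equation}

\begin{theorem}\label{T2}
Fix $\beta\in\{1,2,4\}$, $M\ge1$, $E^2<12$ and $\kappa>0$. If $N\to\infty$, $E_N\to E$ and $8\alpha_N/\Delta_\xi\to\kappa^2$, then
\begin{equation}\label{limit}
\K(E_N+i\alpha_N)\longrightarrow u_0-iv_0\,\frac{1-S_\kappa}{1+S_\kappa}\qquad\mbox{in law}.
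\end{equation}
The same holds for the $M\times M$ corner of the resolvent. The mean density of the eigenvalues $u-iv$ of $\K$ converges, as a distribution on $v>0$, to
\begin{equation}\label{dens}
\rho_M(u,v)=\frac1{4\pi}(\partial_u^2+\partial_v^2)\,\Psi(x,\kappa),\qquad x=\frac{(u-u_0)^2+v^2+v_0^2}{2v_0v}.
\end{equation}
\end{theorem}

The resonances at coupling strength $\gamma>0$ are the eigenvalues of $H-i\gamma WW^\dagger$ in the open lower half-plane, counted with algebraic multiplicity. Write them as $E+\Delta_\xi(\omega_n-iy_n)$.

\begin{theorem}\label{T3}
Fix $\beta\in\{1,2,4\}$, $M\ge1$, $E^2<12$ and $\gamma>0$. As $N\to\infty$, the mean density of the points $(\omega_n,y_n)$ converges, as a distribution on $\mathbb R\times(0,\infty)$, to
\begin{equation}\label{res}
\frac1{4\pi}\,\partial_y^2\,\Psi\big(g,\sqrt{8y}\big),\qquad g=\frac{1+\gamma^2(u_0^2+v_0^2)}{2\gamma v_0}\ge1 .
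\end{equation}
\end{theorem}

For the last theorem let $P_n$ be the Legendre polynomials, $e_n=n(n+1)$, ${\cal L}=\partial_x(x^2-1)\partial_x$ and ${\cal D}=\prod_{n=0}^{M-1}({\cal L}-e_n)$.

\begin{theorem}\label{T4}
Let $\beta=2$ and let $\F$ be given by (\ref{OPF}).

(a) $S_\kappa$ has the law of $V\diag\big(\sqrt{(x_m-1)/(x_m+1)}\big)V'$. Here $V,V'$ are Haar on $U(M)$, independent of each other and of $x_1,\dots,x_M>1$, and the latter have joint density
\begin{equation}\label{jpd}
\frac1{M!}\det[P_n(x_m)]\,\det[h_n(x_m)],\qquad 0\le n<M,\quad 1\le m\le M,
\end{equation}
where
\begin{equation}\label{hn}
h_n=\frac{{\cal D}\Phi_n}{2\prod_{0\le j<M,\,j\ne n}(e_n-e_j)},\qquad
\Phi_n(x)=\int_{-1}^1P_n(\lambda)\,\frac{\F(\lambda,x)-1}{x-\lambda}\,d\lambda .
\end{equation}

(b) For $x\ge1$,
\begin{equation}\label{Psi}
\Psi(x,\kappa)=\frac{(-1)^{M-1}}{(M-1)!}\int_{-1}^1(x-\lambda)^M\,\partial_x^{M-1}\,\frac{\F(\lambda,x)-1}{(x-\lambda)^2}\,d\lambda .
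\end{equation}
\end{theorem}

The term $-1$ in (\ref{Psi}) contributes $M\log|w|^2$, which is independent of $\kappa$ and harmonic for $w\ne0$. Hence (\ref{dens}) is the formula of \cite{F} for the wire, and (\ref{res}) is the formula of \cite{FST}.

We prove Theorem~\ref{T1} by exhibiting the stationary law of the recursion for $\Sigma$. Explicit stationary laws for scalar chains go back to \cite{Dy}, and at complex energy to \cite{MTW}. The theorem can be seen as a lattice counterpart of the continuum results \cite{FLD,F26}. The pair interaction in (\ref{gas}) is that of the Bures ensemble \cite{SZ}, and it also occurs in \cite{Gr26}.

The main step is a comparison with the isotropic ensemble that the DMPK approach assigns to an absorbing wire \cite{BPB,BC}. That ensemble has two descriptions. In Cartesian coordinates it is a gas with the same interaction as (\ref{gas}) in a different potential. In polar coordinates it is the Laguerre ensemble. The two gases differ macroscopically, but the fluctuations of a fixed corner of $\Sigma$ come only from the particles near $t=0$. There a monotone coupling shows that the gases agree.

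\subsection{The exact law at finite band width}

Here we prove Theorem~\ref{T1}. The Schur complement formula gives
\begin{equation}\label{rec}
\Sigma=B_0(z-A_1-\Sigma')^{-1}B_0^\dagger ,
\end{equation}
where $\Sigma'$ is the same quantity for the wire without its first block.

It suffices to find a stationary law of (\ref{rec}) on the matrices $X-iY$ with $X,Y$ Hermitian and $Y>0$. Indeed, cut the wire after $L$ blocks and add to $A_L$ an independent matrix with that law. The resulting operator $H_L$ satisfies $\|(z-H_L)^{-1}\|\le1/\alpha$, and agrees with $H$ on any finitely supported vector once $L$ is large. By essential self-adjointness the resolvents converge strongly. So $\Sigma$ is a limit of matrices having the stationary law.

Put $d=\beta(N-1)/2+1$. The measure $d\mathfrak m=\det Y^{-2d}\,dX\,dY$ on the matrices $X\pm iY$ is invariant under inversion \cite{FK}. Consider the following unnormalized densities with respect to $\mathfrak m$, for $\Sigma=X-i\alpha s$ with $s>0$ and for $D=X+i\alpha\tilde s$ with $\tilde s>1$:
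\begin{align*}
p(\Sigma)&=\det(1+s^{-1})^{-c}\exp\Big\{-c\Tr\Big[Xs^{-1}X+\alpha^2s+\tfrac12(Xs^{-1})^2-EXs^{-1}\Big]\Big\},\\
\tilde p(D)&=\det(1-\tilde s^{-1})^{c-d}\exp\Big\{-c\Tr\Big[X\tilde s^{-1}X+\alpha^2\tilde s-\tfrac12(X\tilde s^{-1})^2-EX\tilde s^{-1}\Big]\Big\}.
\end{align*}

\emph{Step 1: $\Sigma\mapsto D=z-A-\Sigma$ takes $p$ to $\tilde p$.} Here $\tilde s=1+s$, and we work in the eigenbasis of $s$. Under $p$, the matrix $X$ given $s$ is Gaussian. Its mean is $\diag(Es_j/(1+2s_j))$, and its variances are those of $A$ multiplied by
\[
\sigma_{jk}^2=\Big(\frac1{s_j}+\frac1{s_k}+\frac1{s_js_k}\Big)^{-1}=\frac{s_js_k}{1+s_j+s_k}.
\]
Under $\tilde p$ the mean is $\diag(E\tilde s_j/(1+2s_j))$ and the factors are $\tilde s_j\tilde s_k/(1+s_j+s_k)=1+\sigma_{jk}^2$. These are the mean and variances of $E-A-X$. Integration over $X$ gives in both cases the same Lebesgue density of $s$, namely
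\[
\frac{\det s^{\,c-d}}{\det(1+s)^{c}}\ \prod_{j<k}(1+s_j+s_k)^{-\beta/2}\prod_j(1+2s_j)^{-1/2}\exp\Big\{\frac{cE^2}{2(1+2s_j)}-c\alpha^2s_j\Big\}.
\]
This proves the step. Multiplying by $|\Delta(s)|^\beta$ and putting $t_j=1/(1+2s_j)$ gives (\ref{gas}), which is integrable, and (\ref{rep}).

\emph{Step 2: $D\mapsto BD^{-1}B^\dagger$ takes $\tilde p$ to $p$.} For $J$ invertible and $\Theta$ Hermitian, the map $(J,\Theta)\mapsto J(\Theta-i\alpha)J^\dagger$ takes Haar measure times Lebesgue measure to a multiple of $\mathfrak m$. So we may write $D^{-1}=J(\Theta-i\alpha)J^\dagger$, where $(J,\Theta)$ has density $\tilde p(D)$ with respect to that product measure. With $\Omega=\Theta^2+\alpha^2$ and $P=(J^\dagger J)^{-1}$ we have
\[
\tilde s^{-1}=J\Omega J^\dagger,\qquad X\tilde s^{-1}=(J^\dagger)^{-1}\Theta J^\dagger,\qquad \Tr(X\tilde s^{-1}X+\alpha^2\tilde s)=\Tr P .
\]
Haar measure becomes $\det P^{-d}dP$. Hence $(P,\Theta)$ has Lebesgue density proportional to
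\[
\det(P-\Omega)^{c-d}\,\det P^{-c}\,e^{-c\Tr[P-\frac12\Theta^2-E\Theta]},\qquad P>\Omega .
\]
Given $J$, the matrix $\tilde J=BJ$ has density proportional to $\det P^{c}e^{-c\Tr\tilde JP\tilde J^\dagger}$. The powers of $\det P$ cancel, and the integral over $P-\Omega>0$ is a matrix gamma integral. So $(\tilde J,\Theta)$ has Lebesgue density proportional to
\[
\det(1+\tilde J^\dagger\tilde J)^{-c}\,e^{-c\Tr[\tilde J\Omega\tilde J^\dagger+\frac12\Theta^2-E\Theta]} .
\]
Now $BD^{-1}B^\dagger=X-i\alpha s$ with $s=\tilde J\tilde J^\dagger$ and $X=\tilde J\Theta\tilde J^\dagger$, and Lebesgue measure in $\tilde J$ is $\det s^{\,c}$ times Haar measure. The last display is therefore the density $p$. \qed

\subsection{Cavities with loss channels}

We use two standard facts \cite{Br,Be}. The loss channels in (\ref{cav}) may be eliminated one at a time, in any order. Eliminating a channel with $T_j=0$ leaves a circular ensemble of size one less. So appending zeros to $T$ does not change the law of $S(T)$.

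\begin{lemma}\label{Lcav}
If $S(T)$ and $S(T')$ are built from the same $\U$, then in the Hilbert--Schmidt norm
\[
\av{\|S(T)-S(T')\|^2}\le\sum_j|T_j-T_j'| .
\]
\end{lemma}

\begin{proof}
Let $\psi_j$ be the rows of $\psi=(1-\U_{22}\varrho)^{-1}\U_{21}$. We have
\begin{equation}\label{flux}
1-S^\dagger S=\sum_jT_j\,\psi_j^\dagger\psi_j,\qquad \av{\|\psi_j\|^2}\le1 .
\end{equation}
The identity is unitarity of $\U$. For the bound, eliminate all loss channels but the $j$th. This leaves a contraction of size $M+1$ whose last diagonal entry $\zeta$ has a rotation invariant law. Then $\|\psi_j\|^2\le(1-|\zeta|^2)/|1-\varrho_j\zeta|^2$, and the average of this over the phase of $\zeta$ is at most $1$.

Expand $S=\sum_{\bf n}S_{\bf n}\varrho^{\bf n}$ over multi-indices. Multiplying $\U$ on both sides by $\diag(1_M,e^{i\phi_j/2})$ preserves its law and multiplies $S_{\bf n}$ by $e^{i{\bf n}\cdot\phi}$. So the $S_{\bf n}$ are orthogonal. Put $c_{\bf n}=\av{\|S_{\bf n}\|^2}$; then $\sum c_{\bf n}=M$. If only $T_j$ is nonzero, (\ref{flux}) reads $\sum c_{\bf n}(1-(1-T_j)^{n_j})\le T_j$. Letting $T_j\to0$ gives $\sum n_jc_{\bf n}\le1$. Therefore
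\[
\av{\|S(T)-S(T')\|^2}=\sum c_{\bf n}(\varrho^{\bf n}-\varrho'^{\,\bf n})^2\le\sum c_{\bf n}|\varrho^{2\bf n}-\varrho'^{\,2\bf n}|\le\sum_j|T_j-T'_j| .\qedhere
\]
\end{proof}

\begin{lemma}\label{Lhard}
Let $\kappa_N\to\kappa$ and $T_j^{(N)}=\kappa_N^2/(\kappa_N^2+4N\ell_j)$, with $\ell$ as in (\ref{Lag}). Then $\sum\chi_j^{-1}<\infty$ almost surely, and $S(T^{(N)})\to S_\kappa$ in law.
\end{lemma}

\begin{proof}
Put $\theta_j=s/(\ell_j+s)$ for $s>0$. Integration by parts in (\ref{Lag}) along the vector field $(1-\theta_j)_j$ gives
\[
\frac1s\Big\langle\sum_j\theta_j^2+\beta\sum_{j<k}\theta_j\theta_k\Big\rangle=\frac\beta2\Big\langle\sum_j(1-\theta_j)\Big\rangle .
\]
Hence $\langle(\sum\theta_j)^2\rangle\le2Ns$, and the mean number of points $4N\ell_j$ below $L$ is at most $\sqrt{2L}$. The sum of $(4N\ell_j)^{-1}$ over the points above $L$ then has mean at most $2\sqrt{2/L}$. So the convergence of $((4N\ell_j)^{-1})_j$, and of $T^{(N)}$, holds in law in the space of summable sequences. Now apply Lemma~\ref{Lcav}.
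\end{proof}

\subsection{The limit of large band width}

Here we prove Theorem~\ref{T2}. Write $\alpha=\alpha_N$, $\kappa_N^2=8\alpha/\Delta_\xi$ and $\epsilon=cv_0\alpha=\beta\kappa_N^2/(32N)$. The isotropic ensemble is the $N\times N$ matrix $Z=X-iY$ with law proportional to
\begin{equation}\label{iso}
\exp\{-\epsilon\Tr(Y+Y^{-1}+XY^{-1}X)\}\,d\mathfrak m .
\end{equation}
Let $Z_M$ be its top left $M\times M$ corner.

\emph{Polar coordinates.} Put $r=(1-iZ)(1+iZ)^{-1}$, and let $T_j$ be the eigenvalues of $1-r^\dagger r$. The trace in (\ref{iso}) equals $\sum(4/T_j-2)$. Under $\mathfrak m$ one has $r=V\varrho V'$ with $\varrho$ as in (\ref{cav}) and $V$ Haar unitary. The matrix $V'$ is the transpose of $V$, an independent copy, or the dual of $V$, for $\beta=1,2,4$. The radial part of $\mathfrak m$ is $|\Delta(1/T)|^\beta\prod d(1/T_j)$ \cite{Hua,FK}. Thus $T$ has the law of $T^{(N)}$ in Lemma~\ref{Lhard}.

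By the Schur complement formula,
\[
S_M:=(1-iZ_M)(1+iZ_M)^{-1}=r_{11}-r_{12}(1+r_{22})^{-1}r_{21}.
\]
To compare this with (\ref{cav}) for $k=N$, use the polar decomposition of the circular ensemble \cite{Be}:
\[
\U=\begin{pmatrix}V_0&0\\0&V'\end{pmatrix}
\begin{pmatrix}-\tau&\sqrt{1-\tau^2}&0\\ \sqrt{1-\tau^2}&\tau&0\\0&0&-1\end{pmatrix}
\begin{pmatrix}V_0'&0\\0&V\end{pmatrix}.
\]
Here $\tau$ is the diagonal matrix of singular values of $\U_{11}$, and $(V_0,V_0')$ is an independent pair like $(V,V')$, of size $M$. Substitution gives
\[
S(T)=V_0\big[-\tau+\sqrt{1-\tau^2}\,S_M(1-\tau S_M)^{-1}\sqrt{1-\tau^2}\big]V_0' .
\]
We have $\av{\Tr\tau^2}=O(1/N)$, and $V_0S_MV_0'$ has the law of $S_M$. Lemma~\ref{Lhard} therefore gives
\begin{equation}\label{SM}
S_M\to S_\kappa\quad\mbox{in law}.
\end{equation}

\emph{Cartesian coordinates.} Given $Y$, the matrix $X$ in (\ref{iso}) is Gaussian. Write the eigenvalues of $v_0Y$ as $\alpha/(2t_j')$ with $t_1'<\dots<t_N'$. As in Step 1 above,
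\begin{equation}\label{rep2}
v_0Z\ \mbox{has the law of}\ \ U\Big((\sigma'_{jk}A_{jk})-i\alpha\diag\frac1{2t'_j}\Big)U^\dagger,\qquad \sigma_{jk}'^{\,2}=\frac1{2(t'_j+t'_k)},
\end{equation}
where $t'$ has density proportional to
\begin{equation}\label{gas2}
\prod_{j<k}\frac{|t'_j-t'_k|^\beta}{(t'_j+t'_k)^{\beta/2}}\ \prod_j(t'_j)^{-1/2}\exp\Big\{-2cv_0^2t'_j-\frac{c\alpha^2}{2t'_j}\Big\}.
\end{equation}

Define $F(t)=N^{-3}\sum_{j,k}(t_j+t_k)^{-1}$. We claim that
\begin{equation}\label{tight}
\av{F(t')}\le C .
\end{equation}
All moments of $Z$ are finite, since $\|Z\|\le4/\min T_j$. The law of $r$ is rotation invariant and $Z$ is holomorphic in $r$. So the means of $\Tr Z$, $\Tr Z^2$ and $(\Tr Z)^2$ equal their values at $Z=-i$. This gives
\[
\av{\Tr X^2}\le\av{\Tr Y^2}\le\av{(\Tr Y)^2}=N^2+\av{(\Tr X)^2}=N^2+\frac{\av{\Tr Y}}{2\epsilon}=N^2+\frac N{2\epsilon}\le CN^2 .
\]
By (\ref{rep2}), $v_0^2\av{\Tr X^2}\ge N^2\av{F(t')}/4$, which proves (\ref{tight}).

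The same bounds and invariance under conjugation show that $Z_M$ is bounded in $L^2$. With (\ref{SM}) this implies that $1+S_\kappa$ is almost surely invertible and that $Z_M\to-i(1-S_\kappa)(1+S_\kappa)^{-1}$ in law.

\emph{Comparison.} The following lemma is proved in Appendices A and B.

\begin{lemma}\label{Lcomp}
Under the assumptions of Theorem~\ref{T2}, the gases (\ref{gas}) and (\ref{gas2}) can be coupled so that
\begin{equation}\label{close}
\delta_N:=\frac1{N^3}\sum_{j,k}\Big|\frac1{t_j+t_k}-\frac1{t'_j+t'_k}\Big|\to0\quad\mbox{in probability}.
\end{equation}
Moreover $N^{-1}\sum t_j\to\frac13+\frac{E^2}{27}$ in probability, and $\av{F(t)^{1/2}}\le C$.
\end{lemma}

Use this coupling, and the same $U$ and $A$ in (\ref{rep}) and (\ref{rep2}). Then $\K-v_0Z_M$ is the corner of $U(\Xi_1+\Xi_2+\Xi_3)U^\dagger$, where
\[
\Xi_1=\diag\frac{E_N(1-t_j)}2,\qquad (\Xi_2)_{jk}=(\sigma_{jk}-\sigma'_{jk})A_{jk},\qquad \Xi_3=-i\alpha\diag\Big(s_j-\frac1{2t_j'}\Big).
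\]
The matrix $\Xi_1$ is bounded, so its contribution converges to $\lim N^{-1}\Tr\Xi_1=u_0$.

For the other two terms, condition on $t,t'$ and use $\av{|U_{mj}|^2|U_{m'k}|^2}\le CN^{-2}$. Note that $(\sigma-\sigma')^2\le|\sigma^2-\sigma'^2|$ and $|\sigma_{jk}^2-\frac1{2(t_j+t_k)}|\le\frac12$. So each entry of $U\Xi_2U^\dagger$ has second moment at most $C(\delta_N+N^{-1})$. Each entry of $U\Xi_3U^\dagger$ has first absolute moment at most $C\delta_N+\alpha$, by the diagonal terms of (\ref{close}). Hence $\K-v_0Z_M\to u_0$ in probability, which proves (\ref{limit}).

The law of $G$ is invariant under conjugation, $G$ is independent of $W$, and $W^\dagger W\to1$. So the corner of $G$ has the same limit. Finally, the mean density of the eigenvalues of $S_\kappa$ is $1/(4\pi)$ times the Laplacian of $\Psi$ in $w$. The conformal change of variable $u-iv=u_0-iv_0(1-w)/(1+w)$ gives (\ref{dens}). \qed

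\subsection{The density of resonances}

Here we prove Theorem~\ref{T3}. The resonances are the zeros of the perturbation determinant $\det(1+i\gamma\K)$ in the lower half-plane. Their conjugates are the zeros of $\det(1-i\gamma\K)$ in the upper one. Put
\[
L_N(\omega,y)=\log\big|\det\big(1-i\gamma\K(E+\Delta_\xi(\omega+iy))\big)\big|^2 .
\]
For every smooth test function $\varphi$ of compact support in $y>0$,
\[
\sum_n\varphi(\omega_n,y_n)=\frac1{4\pi}\iint L_N\,(\partial_\omega^2+\partial_y^2)\varphi\ d\omega\,dy .
\]
By Theorem~\ref{T2} with $\kappa^2=8y$, $L_N$ converges in law to
\[
{\rm const}+\log|\det(w-S_\kappa)|^2-\log|\det(1+S_\kappa)|^2,\qquad
|w|^2=\frac{(1-\gamma v_0)^2+\gamma^2u_0^2}{(1+\gamma v_0)^2+\gamma^2u_0^2}=\frac{g-1}{g+1}.
\]
The last logarithm has mean zero by rotation invariance. It therefore suffices to bound $\av{L_N^2}$ uniformly on compact sets of $(\omega,y)$. Equivalently, we must bound it along every sequence allowed in Theorem~\ref{T2}.

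By (\ref{rep}), the mean of $\|\K\|$ given $t$ is at most $C(1+F(t))$. Lemma~\ref{Lcomp} gives $\av{\|\K\|^{1/2}}\le C$, which controls the positive part of $L_N$.

For the negative part, condition on $t$ and $U$, and split off from $A$ its component along $\diag(t_j^{-1/2})$. Since $\sigma_{jj}t_j^{-1/2}=s_j$, we obtain
\[
\K=\K'+\zeta\K'',\qquad \zeta=\frac\eta q-i,\qquad q=\alpha\Big(c\sum_jt_j^{-1}\Big)^{1/2}\le CF(t)^{1/2}.
\]
Here $\K',\K''$ are Hermitian, and $\eta$ is a standard normal variable independent of $\K',\K'',q$. Since $|\det(1-i\gamma\K')|\ge1$, we have $|\det(1-i\gamma\K)|\ge\prod_{m=1}^M|1-a_m\zeta|$ with $a_m\in\mathbb C$ independent of $\eta$.

For $a\ne0$ and $\varepsilon\le\frac12$, the set $\{\eta:|1-a\zeta|\le\varepsilon\}$ is an interval of length at most $2\varepsilon q/|a|$. If it is not empty and $\eta_1$ is its point nearest to $0$, then $q/|a|\le2(|\eta_1|+q)$. Its Gaussian measure is thus at most $4\varepsilon(|\eta_1|+q)e^{-\eta_1^2/2}\le C\varepsilon(1+q)$. So the negative part of $L_N$ has second moment at most $C\av{\log^2(2+q)}\le C$. \qed

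\subsection{Closed formulas in the unitary class}

Here we prove Theorem~\ref{T4}. We first treat a cavity with $k\ge M$ fixed, distinct transparencies $T_j\in(0,1)$. We show that (\ref{jpd})--(\ref{Psi}) hold for $S(T)$, with $\F$ replaced by
\begin{equation}\label{FT}
\F_T(\lambda,x)=\prod_{j=1}^k\frac{g_j+\lambda}{g_j+x},\qquad g_j=\frac2{T_j}-1 .
\end{equation}
We then average over $T$.

\emph{The matrix law.} The law of $S(T)$ is invariant under left and right unitary multiplication. So we only need the eigenvalues $R_m=(x_m-1)/(x_m+1)$ of $S^\dagger S$. We start as in \cite{VK,Gr20}. By \cite{Hua,Br}, $S(T)$ has the law of the corner $\U_{11}$ of a unitary matrix whose density with respect to Haar measure is proportional to $|\det(1-\varrho\,\U_{22})|^{-2(M+k)}$.

Under Haar measure the $R_m$ have weight $\Delta(R)^2\prod(1-R_m)^{k-M}$. Given them, $\U_{22}$ is bi-invariant with squared singular values $\hat R=(R_1,\dots,R_M,1,\dots,1)$. Expand the determinant in Schur functions and use their orthogonality and the Cauchy--Binet formula. The conditional mean of the density is then proportional to
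\[
\sum_\mu\frac{s_\mu(1^{M+k})^2}{s_\mu(1^k)^2}\,s_\mu(\hat R)\,s_\mu(\varrho^2)\ \propto\ \frac{\det[f_M(\hat R_i\varrho_j^2)]}{\Delta(\hat R)},\qquad
f_M(\zeta)=\sum_{l\ge0}\binom{l+M}{M}^2\zeta^l ,
\]
where the ratio is understood as a confluent limit.

In the variable $R=(x-1)/(x+1)$ one has ${\cal L}=(1-R)^2\partial_RR\,\partial_R$, and
\[
({\cal L}-e_n)\,(1-R)^{n+1}R^l=(1-R)^{n+2}\big[l^2R^{l-1}-(l+n+1)^2R^l\big].
\]
Starting from $(1-R)T_j/(1-R\varrho_j^2)=2/(x+g_j)$, induction on $M$ gives
\[
(1-R)^{M+1}T_j^{M+1}f_M(R\varrho_j^2)=\frac{2(-1)^M}{M!^2}\,{\cal D}\,\frac1{x+g_j}.
\]
For large $x$ we have Neumann's series $(x+g)^{-1}=\sum(2n+1)Q_n(x)P_n(-g)$. The Legendre functions $Q_n$ are of order $x^{-n-1}$, and ${\cal D}$ annihilates exactly those with $n<M$. Multiply column $j$ of the determinant by $T_j^{M+1}$. Its $k-M$ confluent rows then span the same space as the rows $(P_n(g_j))_j$ with $M\le n<k$. Since $\Delta(R)\,dR\propto\Delta(x)\prod(1-R_m)^{M+1}dx$, the density of the $x_m$ is proportional to
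\begin{equation}\label{ratio}
\Delta(x)\Big(\prod_m{\cal D}_{x_m}\Big)\ \det\begin{bmatrix}(x_m+g_j)^{-1},&1\le m\le M\\ P_n(g_j),&M\le n<k\end{bmatrix}\Big/\det[P_n(g_j)]_{0\le n<k}.
\end{equation}

The ratio of determinants equals $\det[c_n(x_m)]_{n<M}$, where $\sum_{n<k}c_n(x)P_n(g)$ is the polynomial interpolating $(x+g)^{-1}$ at the points $g_j$. At $g=-\lambda$ that polynomial equals $(1-\F_T(\lambda,x))/(x-\lambda)$. Hence $c_n=(-1)^{n+1}(n+\frac12)\Phi_n$, and we have (\ref{jpd}) up to a constant factor.

To find the constant, note that $\Phi_n$ is smooth at $x=1$. At infinity $\Phi_n=-2Q_n+O(x^{-k-1})$, and this expansion can be differentiated. For $n'<M$ put $\phi=\prod_{j<M,\,j\ne n'}({\cal L}-e_j)\Phi_n$. Then
\[
\int_1^\infty P_{n'}\,{\cal D}\Phi_n\,dx=\lim_{x\to\infty}(x^2-1)(P_{n'}\phi'-P_{n'}'\phi).
\]
Since $(x^2-1)(P_nQ_n'-P_n'Q_n)=-1$, we get
\begin{equation}\label{bi}
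\int_1^\infty P_{n'}h_n\,dx=\delta_{nn'} .
\end{equation}
So (\ref{jpd}) has total mass one.

\emph{The logarithmic potential.} Let $\U$ be Haar on $U(n)$, and let $\Gamma$ be diagonal with distinct $r_j=|\Gamma_{jj}|^2>0$. The mean number of eigenvalues $\zeta$ of $\U\Gamma$ with $|\zeta|^2>t$ is
\begin{equation}\label{WF}
{\cal N}(t)=n\sum_{j:\,r_j>t}\frac{(r_j-t)^{n-1}}{\prod_{i\ne j}(r_j-r_i)}\int_0^1\prod_{i\ne j}\Big(1-\mu+\frac{\mu r_i}t\Big)d\mu .
\end{equation}
This is a form of the result of \cite{WF}, and we include a short proof. If the $r_j$ are given a density, the Schur decomposition shows that the eigenvalue density is $|\Delta(\zeta)|^2$ times a function of the moduli. Hence $\av{\sum|\zeta|^{2p}}=\av{|\Tr(\U\Gamma)^p|^2}$ for $p\ge n$, and by continuity this holds for fixed $r_j$.

By character orthogonality the right side is $\sum s_{(a|b)}(r)/s_{(a|b)}(1^n)$. The sum runs over hooks with arm $a$, leg $b<n$ and $a+b+1=p$. With ${\sf e}_b$ the elementary symmetric polynomials,
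\[
s_{(a|b)}(r)=\sum_j\frac{r_j^{a+n}\,{\sf e}_b(r_i:i\ne j)}{\prod_{i\ne j}(r_j-r_i)},\qquad
s_{(a|b)}(1^n)=\frac{(n+a)!}{p\,a!\,b!\,(n-1-b)!}.
\]
Two beta integrals show that the sum equals $p\int_0^\infty t^{p-1}{\cal N}(t)\,dt$ with ${\cal N}$ as in (\ref{WF}). These moments determine ${\cal N}$.

Next we claim that
\begin{equation}\label{logdet}
\av{\log|\det(1-\U\Gamma)|^2}=-\int_0^1d\mu\sum_{j:\,r_j>1}\ \Res_{\mu_1=1/(r_j-1)}\frac{\Pi}{(\mu+\mu_1)^2},\qquad
\Pi=\prod_{i=1}^n\frac{1-\mu+\mu r_i}{1+\mu_1-\mu_1r_i}.
\end{equation}
By rotation invariance the left side is $\av{\sum\log_+|\zeta|^2}$, so the Euler operator $\sum r_i\partial_{r_i}$ takes it to ${\cal N}(1)$. On the right side,
\[
\sum_ir_i\partial_{r_i}\Pi=\big[n(\mu+\mu_1)+\mu(1-\mu)\partial_\mu+\mu_1(1+\mu_1)\partial_{\mu_1}\big]\Pi .
\]
The vector field here preserves $(\mu+\mu_1)^{-2}d\mu\,d\mu_1$, and its first component vanishes at $\mu=0,1$. It therefore contributes nothing, and the remaining term gives ${\cal N}(1)$. Both sides of (\ref{logdet}) vanish when all $r_j<1$. Both are continuous under dilation of $r$, since the $j$th residue is $O((r_j-1)^n)$. This proves (\ref{logdet}), which extends to coinciding $r_j$ by continuity.

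Take $n=M+k$ and $\Gamma=\diag(w^{-1}1_M,\varrho)$ with $0<|w|<1$. Then
\[
\det(1-\U\Gamma)=\det(1-\U_{22}\varrho)\det(1-S/w),
\]
and $\log|\det(1-\U_{22}\varrho)|$ has mean zero. Put $\lambda=1-2\mu$ and $\lambda_1=1+2\mu_1$. Equation (\ref{logdet}) becomes
\[
\av{\log|\det(1-S/w)|^2}=-\int_{-1}^1d\lambda\ \Res_{\lambda_1=x}\ \frac{\F_T(\lambda,\lambda_1)}{(\lambda_1-\lambda)^2}\Big(\frac{\lambda-x}{\lambda_1-x}\Big)^M .
\]
Evaluating the residue and adding $M\log|w|^2$ gives (\ref{Psi}) for $x>1$.

\emph{Averaging over the loss channels.} Now take $k=N$ and $T=T^{(N)}$ with $\kappa_N=\kappa$. Formula (\ref{Psi}) is affine in $\F_T$, so it holds with $\av{\F_T}$.

The same is true of (\ref{jpd}). The $g_j$ have density proportional to $\det[P_n(g_j)]^2$ times a product weight. By Andr\'eief's identity, the mean of the ratio in (\ref{ratio}) is $\det[\tilde c_n(x_m)]$. Here $\tilde c_n(x)$ are the Legendre coefficients of the orthogonal projection of $(x+g)^{-1}$, for that weight, onto polynomials of degree less than $k$. The same identity with only one row replaced gives $\av{c_n}=\tilde c_n$.

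The mean of a ratio of characteristic polynomials is known \cite{BDS}. With $L_n$ the Laguerre polynomials and $a,b$ as in (\ref{OPF}), it gives
\[
\av{\F_T}=N\big[L_N(-\tfrac{b^2}{4N})\,C_{N-1}-L_{N-1}(-\tfrac{b^2}{4N})\,C_N\big],\qquad
C_n=\int_0^\infty e^{-a^2v/4N}\frac{v^n\,dv}{(1+v)^{n+1}} .
\]
From the power series of $L_n$, and after rescaling $v$ by $N$,
\[
L_N\to I_0(b),\quad N(L_N-L_{N-1})\to\tfrac b2I_1(b),\quad C_N\to2K_0(a),\quad N(C_{N-1}-C_N)\to aK_1(a).
\]
Thus $\av{\F_T}\to\F$, as in \cite{FA}. The convergence is locally uniform for complex $\lambda$ and ${\rm Re}\,x>-1$, so it holds for all derivatives.

The densities (\ref{jpd}) therefore converge pointwise. The limit has mass one, because $\F$ decays faster than any power of $x$ and the proof of (\ref{bi}) applies to it. Scheff\'e's lemma and Lemma~\ref{Lhard} give (a).

By rotation invariance, $\Psi$ is the mean of $\sum\log\max(|w|^2,|\zeta|^2)$ over the eigenvalues $\zeta$ of $S$. For $w\ne0$ this is a bounded continuous function of $S$, which gives (b) for $x>1$. The case $x=1$ follows by monotone convergence. \qed

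\medskip
\noindent{\bf Remark 1.} The scale $\Delta_\xi$ comes out of the proof and is not fitted. The density of states per block is $\nu=N\sqrt{12-E^2}/(6\pi)$, and the golden rule gives the diffusion constant $D_0=\sqrt{12-E^2}/3$. The $\sigma$-model value $(4\pi^2D_0\nu^2)^{-1}$ used in \cite{F} is then exactly the $\Delta_\xi$ of (\ref{const}).

\medskip
\noindent{\bf Remark 2.} For $\beta=2$ and $M=1$, the identity $\partial_\kappa\F=-\frac\kappa2(x-\lambda)K_0(a)I_0(b)$ of \cite{FST} turns (\ref{res}) into
\[
-\frac2\pi\,\partial_y\Big[\frac{I_1(\kappa)}\kappa\,K_0\Big(\kappa\sqrt{\tfrac{g+1}2}\Big)\Big],\qquad\kappa=\sqrt{8y}.
\]
This behaves as $1/(2\pi y)$ for narrow resonances, and at $g=1$ as $1/(8\pi y^2)$ for broad ones.

\medskip
\noindent{\bf Remark 3.} The numbers $\sqrt{\chi_j}$ are the hard-edge levels of the classes CI, AIII and DIII for $\beta=1,2,4$. Khalaf and Ostrovsky \cite{KO} found that local correlations of the one-dimensional $\sigma$-model are zero-dimensional superintegrals in just these classes. Theorem~\ref{T2} gives this a concrete meaning at the end of the wire: the levels set the transparencies through which the contact loses flux.

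\medskip
\noindent{\bf Remark 4.} At weak absorption $1-S^\dagger S$ is proportional to the time-delay matrix. In this regime the limiting law is elementary in all three classes.

\begin{proposition}\label{Pweak}
Let $\W_0,\W_1$ be independent positive $M\times M$ matrices of class $\beta$, with densities proportional to $e^{-\Tr\W}$ and $\det\W^{\beta M/2}e^{-\Tr\W}$. As $\kappa\to0$, the eigenvalues of $16(\beta\kappa)^{-2}(1-S_\kappa^\dagger S_\kappa)$ converge in law to those of $(\W_0\W_1)^{-1}$.
\end{proposition}

The factor $\W_1$ alone describes a chaotic cavity \cite{BFB}, so localization contributes one more independent Wishart factor. The proof is in Appendix C.

\medskip
To conclude, for the Gaussian wire (\ref{H}) we have found the law of the reaction matrix at one complex energy, and the mean density of resonances, at the localization scale. Two things are not done here. For $\beta=1,4$ the function $\Psi$ is given by (\ref{Skappa}), but we have not reduced it to a formula like (\ref{Psi}). Also, Theorem~\ref{T1} uses Gaussian blocks of equal variance, so other band matrices would need a further comparison argument.

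\section*{Appendix A: the equilibrium measures}

Both gases have the pair energy $\frac\beta2\mathsf k$, where
\[
\mathsf k(t,t')=\log\frac{t+t'}{(t-t')^2}=\log\frac{t+t'}{|t-t'|}+\log\frac1{|t-t'|}.
\]
The first term is the Green function of the right half-plane and the second is the logarithmic kernel. So $\mathsf k$ is strictly positive definite on differences of probability measures of finite energy.

The leading one-body weights are $e^{-cV}$. For (\ref{gas}), $V$ tends uniformly on $(0,1)$ to $\log(1+t)-E^2t/2$. For (\ref{gas2}), $V=2v_0^2t$ on $(0,\infty)$. Suppose that $\int\mathsf k(\cdot,t')\mu(dt')+V$ is constant on the support of a probability measure $\mu$, and not smaller elsewhere. Then $\mu$ is the unique minimizer of $\iint\mathsf k\,d\mu\,d\mu+2\int V\,d\mu$.

The empirical measure lies in any given weak neighbourhood of this minimizer, except with exponentially small probability. This is the usual argument for log-gases \cite[Section 2.6]{AGZ}. For the upper bound, drop the factors $e^{-c\alpha^2/2t_j}\le1$ and truncate $\mathsf k(t,t')+V(t)+V(t')$, which is lower semicontinuous, bounded below and confining. For the lower bound on the normalization, apply Jensen's inequality with independent samples from $\mu$ conditioned on a compact interval inside its support. There the remaining one-body factors contribute only $e^{O(N)}$.

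To find $\mu$ with support $[0,1]$, put $t=1/\cosh\theta$ and $\mu(dt)=f(\theta)\,d\theta$ for $\theta>0$, and extend $f$ evenly. Differentiating the equilibrium condition gives
\[
{\rm p.v.}\int_{\mathbb R}\Big(\coth\frac{\theta-\theta'}2-\frac12\tanh\frac{\theta-\theta'}2\Big)f(\theta')\,d\theta'=\tanh\theta+\frac d{d\theta}V\Big(\frac1{\cosh\theta}\Big).
\]
The sine transforms on $\mathbb R$ of $\coth\frac\theta2$, $\tanh\frac\theta2$ and $(1/\cosh\theta)'$ are $2\pi\coth\pi p$, $2\pi/\sinh\pi p$ and $-\pi p/\cosh\frac{\pi p}2$. Both sides of the equation are odd and bounded, so it suffices to compare their transforms for $p\ne0$. Write $\Lambda=2\cosh\pi p-1$. For $V=\log(1+t)-E^2t/2$ and for $V=\frac{3\sqrt3}2t$ the equation becomes, respectively,
\[
\hat f=\frac{2+E^2p\sinh\frac{\pi p}2}{\Lambda},\qquad \hat f_0=\frac{2\cosh\frac{\pi p}2-3\sqrt3\,p\sinh\frac{\pi p}2}{\Lambda}.
\]
Let $h=\sinh(2\theta/3)/\cosh\theta$. The Fourier transforms of $h\coth\theta$, $h'$ and $h'+h\tanh\theta$ are $\sqrt3\pi/\Lambda$, $2\sqrt3\pi p\sinh\frac{\pi p}2/\Lambda$ and $\frac{4\pi}3\cosh\frac{\pi p}2/\Lambda$. Hence
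\[
f=\frac1{\sqrt3\pi}\Big(2h\coth\theta+\frac{E^2}2h'\Big),\qquad f_0=\frac3{2\pi}\,h\tanh\theta .
\]
Both have mass one on $\theta>0$. Both are positive there, since $h'>-h/3$ and $E^2<12$.

For $f_0$ we must also check the region $t>1$. The density in $t$ vanishes like $\sqrt{1-t}$, so the effective potential has zero derivative at $t=1$. It is convex for $t>1$ because $\partial_t^2\mathsf k>0$. So the inequality holds.

The minimizer $\mu'$ for $V=2v_0^2t$ is a dilate of the second solution, and $(4v_0^2/3\sqrt3)^{1/3}=(12-E^2)/(9\sqrt3)$. The behaviour of $f$ and $f_0$ as $\theta\to\infty$ now gives the matching of the two hard edges:
\begin{equation}\label{match}
\mu(0,t)\sim\mu'(0,t)\sim\frac{12-E^2}{2\sqrt3\,\pi}\Big(\frac t2\Big)^{1/3},\qquad t\to0 .
\end{equation}
Finally, by Parseval's identity,
\[
\int t\,\mu(dt)=\frac14\int_{\mathbb R}\frac{2+E^2p\sinh\frac{\pi p}2}{\cosh\frac{3\pi p}2}\,dp=\frac13+\frac{E^2}{27}.
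\]
This is the second assertion of Lemma~\ref{Lcomp}.

\section*{Appendix B: coupling of the two gases}

Fix $q>1$, and let $n=\lfloor\delta N\rfloor$ with $\delta>0$ small enough. We first construct a coupling in which
\begin{equation}\label{dom}
t_j\le q\,t_j'\quad\mbox{for all }j\le n,
\end{equation}
except with exponentially small probability.

By (\ref{match}), the quantile functions of $\mu$ and $\mu'$ at level $\delta\to0$ are asymptotic to the same multiple of $\delta^3$. Hence there are positive $\delta_0,c_1,C_1$, independent of $\delta<\delta_0/2$, such that outside an event of exponentially small probability
\begin{equation}\label{good}
q\,t_k'\ge\sqrt q\,t_k\quad(n<k\le\delta_0N),\qquad t_{2n}\le C_1\delta^3,\qquad t'_k\ge c_1\quad(k>\delta_0N).
\end{equation}

Condition on particles with $k>n$ satisfying (\ref{good}). The conditional densities of $(t_j)_{j\le n}$ and $(qt_j')_{j\le n}$ have the forms $\Upsilon(y)\prod\omega(y_j)$ and $\Upsilon(y)\prod\tilde\omega(y_j)$. Here $\Upsilon$ is the common, homogeneous pair interaction on the ordered sector. For $j\ne k$,
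\[
\partial_j\partial_k\log\Upsilon=\frac\beta{(y_j-y_k)^2}+\frac{\beta/2}{(y_j+y_k)^2}>0,
\]
so $\Upsilon(y\wedge y')\Upsilon(y\vee y')\ge\Upsilon(y)\Upsilon(y')$.

The Holley--Preston theorem \cite{Pr} states that probability densities with $\pi(y\wedge y')\tilde\pi(y\vee y')\ge\pi(y)\tilde\pi(y')$ admit a coupling with $y\le y'$. Since $t_{n+1}\le qt'_{n+1}$, it suffices to show that $\tilde\omega/\omega$ is nondecreasing on $(0,t_{n+1})$.

In this ratio the factors $y^{-1/2}$ cancel. The absorption contributes $e^{-(q-1)c\alpha^2/2y}$, which is increasing. The other one-body factors have logarithmic derivative $O(N)$. Put $\mathsf b(t)=\beta/(t-y)+\beta/(2(t+y))$, which decreases in $t>y$. Then
\[
\Big(\log\frac{\tilde\omega}{\omega}\Big)'(y)\ge\sum_{k>n}\big[\mathsf b(t_k)-\mathsf b(qt_k')\big]-CN .
\]
By (\ref{good}), the terms with $k\le\delta_0N$ are nonnegative. Each of the $n$ terms with $k\le2n$ is at least $\beta(1-q^{-1/2})/(C_1\delta^3)$. Each term with $k>\delta_0N$ is at least $-C$ once $C_1\delta^3<c_1/2$. The right side is thus at least $(c_2\delta^{-2}-C)N$, with $c_2>0$ and $C$ independent of $\delta$. It is positive for small $\delta$, which proves (\ref{dom}). Exchanging the roles of the gases gives a second coupling, in which $t'_j\le qt_j$ for $j\le n$.

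Let $F_n$ be the part of $F$ with $j,k\le n$. For either gas, $F-F_n=O(1/N)$ outside an exponentially unlikely event. Let $\varphi(x)=x/(1+x)$. The second coupling gives
\[
\av{\varphi(F_n(t))}\le\av{\varphi(qF_n(t'))}+o(1)\le\av{\varphi(F_n(t')/q)}+q^2-1+o(1).
\]
In the first coupling $F_n(t)\ge F_n(t')/q$ term by term, and so
\[
\delta_N\le\big[F_n(t)-F_n(t')/q\big]+(1-1/q)F_n(t')+O(1/N).
\]
The variables $F_n(t')$ are tight by (\ref{tight}). So the two displays show that $\delta_N\to0$ in probability when $N\to\infty$ and then $q\to1$. A diagonal choice of couplings gives (\ref{close}).

It remains to bound $\av{F(t)^{1/2}}$. In the second coupling $F(t)\le qF(t')+1$ outside an exponentially unlikely event. Also $s\le B_0B_0^\dagger/\alpha^2$, so $\av{F(t)}\le N^{-2}\av{\Tr(1+2s)}=O(N^3)$. The Cauchy--Schwarz inequality and (\ref{tight}) finish the proof of Lemma~\ref{Lcomp}. \qed

\section*{Appendix C: weak absorption}

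Here we prove Proposition~\ref{Pweak}. Condition on $\chi$, fix $k$, and eliminate the loss channels $j>k$ first. By Lemma~\ref{Lcav}, the resulting matrix of size $M+k$ converges to the circular ensemble as $\kappa\to0$. By (\ref{flux}), $\kappa^{-2}(1-S_\kappa^\dagger S_\kappa)$ is a sum of two terms. One is nonnegative, with mean trace at most $\sum_{j>k}\chi_j^{-1}$. The other converges in law to $\sum_{j\le k}\psi_j^\dagger\psi_j/\chi_j$, where $\psi=(1-\U_{22})^{-1}\U_{21}$.

Write $1-\U=2(1+i{\cal K})^{-1}$ and $d_n=\beta(n-1)/2+1$. The Hermitian matrix ${\cal K}$ has density proportional to $\det(1+{\cal K}^2)^{-d_{M+k}}$ \cite{Br}, and $\psi=i{\cal K}_{21}(1+i{\cal K}_{11})^{-1}$. Up to a unitary factor on the right, $\psi$ equals $\phi={\cal K}_{21}(1+{\cal K}_{11}^2)^{-1/2}$. Take the Schur complement in $\det(1+i{\cal K})$ and integrate over ${\cal K}_{22}$. This shows that $\phi$ has density proportional to $\det(1+\phi^\dagger\phi)^{d_k-2d_{M+k}}$. By the matrix gamma integral, this is the law of $\xi\W_1^{-1/2}$, where $\xi$ is an independent $k\times M$ matrix with density proportional to $e^{-\Tr\xi^\dagger\xi}$.

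Letting $k\to\infty$, it remains to identify $\sum_{j\ge1}\xi_j^\dagger\xi_j/\chi_j$. By the proof of Lemma~\ref{Lhard}, it is the limit in law of $\xi^\dagger L^{-1}\xi/(4N)$. Here $\xi$ is $N\times M$, and $L>0$ is $N\times N$ with density proportional to $e^{-\frac\beta2\Tr L}$. The $M\times M$ corner of $L^{-1}$ has the law of $\frac\beta2\W_0^{-1}$, and $\xi^\dagger\xi/N\to\beta/2$. The limit is therefore $\frac{\beta^2}{16}\W_0^{-1}$. \qed

\end{document}
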